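# ADAPTIVE WAVELET SCHEMES FOR QUASILINEAR PROBLEMS AT THE COST OF THE KOLMOGOROV ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly monotone quasilinear elliptic problems in $d\ge2$ variables. The flux is assumed to be computable in polynomial time, asymptotically homogeneous, and built from functions that are $C^3$ away from the origin with scale invariant bounds. For piecewise polynomial wavelet bases with finitely many shapes and rates $s<s^*=3/(2(d-1))$, we construct a multitape Turing machine with the following property. Suppose that the solution can be approximated by wavelet trees with $N$ nodes at the rate $N^{-s}$, and that the right-hand side is supplied in a tree code of the same rate (such a code always exists). Then accuracy $\epsilon$ in $H^1$ is reached after $O(\epsilon^{-1/s})$ steps. This is the order of the Kolmogorov entropy of the solution class and cannot be improved. The main ingredients are a composition theorem for tree approximation, in which the threshold $s^*$ is sharp, and a scheme that applies a nonlinear flux with a bounded average number of bit operations per unknown.

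**Key words.** quasilinear problems, tree approximation, sparse evaluation of nonlinear mappings, bit complexity, Kolmogorov entropy

**AMS subject classifications.** 65J15, 65T60, 65Y20, 41A46, 47H30

## 1. Introduction

### 1.1. Background and objectives

Cohen, Dahmen, and DeVore [8] showed that a nonlinear variational problem can be solved with a number of operations proportional to the number of wavelets needed to represent its solution on a tree. If $N$ wavelets give the error $N^{-s}$, their scheme reaches accuracy $\epsilon$ with $O(\epsilon^{-1/s})$ operations. Their theory has two limitations. The nonlinearity must be subcritical, which excludes a nonlinear principal part such as $-\operatorname{div}A(\nabla u)$. Moreover, operations on real numbers, and even the wavelet coefficients of the nonlinear term, are charged unit cost.

The second point hides a gap. Accuracy $\epsilon$ ordinarily calls for numbers and addresses with $\log(1/\epsilon)$ digits. Yet the solution can be *described* by $O(\epsilon^{-1/s})$ bits, that is, by a bounded number of bits per wavelet [6]. The lower bound that no algorithm can escape is this description length, the Kolmogorov entropy. We show that it can be attained, even when the principal part is nonlinear.

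MAIN THEOREM. *Let the flux satisfy the smoothness, computability, and monotonicity conditions A1–A3 of section 2.1, let the wavelet basis be of finite type (section 2.2), and let*

$$s_1<s^*:=\frac{3}{2(d-1)}.$$

*There is a multitape Turing machine for which the following holds for every $s<s_1$. If the solution lies in a given ball and admits tree approximation at the rate $s$, and if the right-hand side is supplied in the code of section 2.3 at the rate $s$, then an approximation with $H^1$-error $\epsilon$ is written after $O(\epsilon^{-1/s})$ steps. Such a code of the right-hand side always exists. No machine achieves a better order for all such solutions.*

The precise statements are Theorems 6.2 and 7.1. Arithmetic, quadrature, and the movement of data are all counted, and the machine does not know $s$. The range $s<s^*$ includes the full rate $1/d$ of multilinear wavelets in every dimension, and the full rate $2/d$ of quadratic wavelets for $d=2,3$. On a random access machine with words of logarithmic length, the cost drops to $O(\epsilon^{-1/s}/\log(1/\epsilon))$, which is asymptotically less than one operation per unknown.

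In the arithmetic model, the quadrature problem of [8] was treated in [1], and more efficient residual evaluations for semilinear problems were given in [16, 17]. Optimal cost for quasilinear problems is known for lowest order adaptive finite elements [11]; see [5, 18] for recent work that goes beyond this case. None of these results counts bits.

The closest work on bit complexity is the compact multigrid method of Pan and Reif [15], which concerns linear problems on uniform grids. As pointed out in [2], it assumes that the matrix and the right-hand side can be stored in fixed precision. The method of [2] avoids this assumption and has linear *storage*. We know of no earlier time bound of the order of the entropy for a nonlinear equation.

### 1.2. The basic ideas

The outer loop follows [8]: we perturb a contractive iteration in $\ell_2$ and coarsen at regular intervals. As in [7, 15], the current approximation is a sum of layers, and the large fine layers are processed with few digits. For a linear operator, the layers can be treated independently. For a nonlinear flux, the contribution of a layer $\delta$ is $A(\xi+\delta)-A(\xi)$, where $\xi$ is the sum of all previous layers. This raises two difficulties.

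(a) Where $\xi$ passes through zero, $A(\xi)$ may have features much finer than those of $\xi$. We control them by a local quantity that contracts on average along the tree. This gives a composition theorem with the sharp threshold $s^*$. Its scalar ancestor is the result of Bourdaud and Meyer [4] and Oswald [14] that $v\mapsto|v|$ is bounded on $B^r_{p,q}$ for $0<r<1+1/p$. Formally setting $r=sd$ and $1/p=s+1/2$ gives $s<s^*$.

(b) The values of $\xi$ have $\log(1/\epsilon)$ digits, and we cannot afford to read them. Even their exponents are too long. We keep $\xi$ in full only where it oscillates, and there the quantity from (a) pays for the digits. Elsewhere we freeze it to a short mantissa and store its exponent as the position of a tape head.

We also need a coarsening routine with the guarantee of Binev and DeVore [3] that runs in linear time on tapes.

### 1.3. Organization of material

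Section 2 describes the problems and the code. Section 3 treats linear operations on trees. Section 4, the core of the paper, deals with (a) and (b). Section 5 is devoted to coarsening and section 6 to the solver. Section 7 contains the lower bound and some complements.

## 2. The setting

### 2.1. The problem format

Let $\Omega\subset(0,1)^d$ be open, $d\ge2$, and $\mathcal H=H^1_0(\Omega)$. We write $Jv=(v,\nabla v)$, extended by zero to the unit cube. Given $f\in\mathcal H'$, we seek $u\in\mathcal H$ with

$$\langle F(u),z\rangle:=\int A(Ju)\cdot Jz=\langle f,z\rangle\qquad\forall z\in\mathcal H.\tag{2.1}$$

The flux is a finite sum $A(\xi)=\sum_kA_k(B_k\xi)$ with integer matrices $B_k$. We make the following assumptions.

**A1.** Each $A_k$ is continuous, vanishes at $0$, and is $C^3$ away from $0$, with $|D^jA_k(\xi)|\lesssim|\xi|^{1-j}$ for $j=1,2,3$. In particular, $A_k$ is Lipschitz.

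**A2.** At an argument with $b$ binary digits, $A_k$ can be evaluated within $2^{-b}$ in $b^{O(1)}$ steps. The rescaled maps $A_k^{(\nu)}(\xi):=2^{-\nu}A_k(2^\nu\xi)$ converge uniformly on the unit ball as $\nu\to+\infty$ and as $\nu\to-\infty$, with error $O(2^{-\kappa|\nu|})$ for some $\kappa>0$.

**A3.** $\langle F(v)-F(z),v-z\rangle\gtrsim\|v-z\|_{\mathcal H}^2$.

One example is the Carreau type equation

$$-\operatorname{div}\big((1+(1+|\nabla u|^2)^{-q})\nabla u\big)=f,\qquad q\in(0,1/2]\cap\mathbb Q.$$

Another is $-\Delta u-\frac12\partial_1|\partial_1u|=f$. In general, $F$ is not Fréchet differentiable.

We shall use A2 in the following form. To evaluate $A_k^{(\nu)}$ within $2^{-b}$ on a bounded set, one may truncate $\nu$ to an interval $[-Cb,Cb]$. If $\nu$ is stored in unary, the cost is therefore $b^{O(1)}$, *whatever the size of $\nu$*.

### 2.2. Wavelet coordinates and trees

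A dyadic cube $Q=2^{-\ell}(k+[0,1]^d)\subset[0,1]^d$ has level $\ell=\ell(Q)$ and parent $\hat Q$. A Riesz basis $\Psi=\{\psi_\lambda\}$ of $\mathcal H$ is *of finite type* if the following holds.

* Each cube has a type, taken from a finite set. The type of a child is determined by its position and the type of its parent.
* The wavelets are attached to cubes. Those attached to $Q$ are $2^{\ell(d/2-1)}\varphi(2^\ell x-k)$, where $\varphi$ runs through a finite, possibly empty, list that depends only on the type of $Q$.
* Each $\varphi$ has compact support. On each cube of the integer grid it is a polynomial of degree at most $D$ with real algebraic coefficients.

Degrees are understood in each variable separately. The usual spline wavelets on a cube [9], and the composite bases built from them on unions of congruent cubes [10], are of this kind. We need no vanishing moments.

The *neighbors* of $Q$ are the cubes of the same level whose index $k$ differs from that of $Q$ by at most $k_0$ in each coordinate. Here $k_0$ is fixed so that the neighbors cover the supports of the wavelets attached to $Q$. Refining the types, we may assume that the type determines the parity of $\ell$ and which neighbors exist.

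Boldface letters denote coefficient sequences, and $\|\cdot\|$ is the norm of $\ell_2$ or $L_2$. Put $\mathbf f=(\langle f,\psi_\lambda\rangle)_\lambda$ and $\mathbf F(\mathbf v)=(\langle F(v),\psi_\lambda\rangle)_\lambda$. Since $\mathbf F$ is strongly monotone and Lipschitz, there are a dyadic number $\alpha>0$ and $\rho<1$ such that

$$\mathbf v\mapsto\mathbf v-\alpha(\mathbf F(\mathbf v)-\mathbf f)\tag{2.2}$$

is a $\rho$-contraction. Its fixed point is $\mathbf u$. Rescaling by a power of two preserves A1–A3, so we normalize the given ball to $\|\mathbf u\|\le1$.

A *tree* is a finite set of cubes closed under taking parents. It is *full* if each node either has all its children (an *interior* node) or none (a *leaf*). The neighbors of the nodes of a nonempty tree $T$ form a tree. Adding all their children gives a full tree $T^+$ with $\#T^+\lesssim\#T$. A leaf of $T^+$ has no neighbor in $T$. Hence a wavelet expansion supported on $T$ is a polynomial on each leaf of $T^+$.

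Let $N_{\mathbf u}(\epsilon)$ be the smallest size of a tree $T$ with $\|\mathbf u-\mathbf u|_T\|\le\epsilon$. The sets

$$\mathcal K^s_\Gamma:=\{\mathbf u:\ \|\mathbf u\|\le1,\ \ N_{\mathbf u}(\epsilon)\le\Gamma\epsilon^{-1/s}\text{ for }0<\epsilon\le1\}$$

play the role of the balls of the class $\mathcal A^s_{\rm tree}$ of [8].

### 2.3. Tails, packets, and streams

A piecewise polynomial functional usually has infinitely many nonzero coefficients. Following an idea of [16, 17], we postpone their truncation until the terms of the residual have cancelled.

A *tail* at $Q$ is a sequence $(\int g\cdot J\psi_\lambda)_\lambda$, where $\lambda$ runs through the wavelets attached to $Q$ and its descendants, and $g$ is a polynomial of degree at most $2D$ on each neighbor of $Q$. The tails at $Q$ form a finite dimensional subspace $W_Q$ of $\ell_2$. Up to the natural identification of indices, $W_Q$ depends only on the type of $Q$. For each type we fix a basis with algebraic entries. A tail at $Q$ splits into the coefficients at $Q$ and tails at the children, and this splitting is given by a fixed matrix.

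LEMMA 2.1. *There is $\gamma<1$ such that the part of $\mathbf x\in W_Q$ lying at least $l$ levels below $Q$ has norm $\lesssim\gamma^l\|\mathbf x\|$.*

*Proof.* There are finitely many types and each $W_Q$ has finite dimension. So for some $l_0$ this norm is always at most $\|\mathbf x\|/2$. The part in question is an orthogonal sum of tails, and we can iterate. ∎

For a full tree $T$, let $S(T)$ consist of the sequences that are arbitrary on the interior nodes and are tails at the leaves. Their *coordinates* are the interior entries and the coordinates of the tails. The Euclidean norm of the coordinates is uniformly equivalent to $\|\cdot\|$, and $S(T)\subset S(T')$ when $T\subset T'$.

A labeled tree is written in depth first order, with the children ordered lexicographically. A node contributes an opening bracket, the list of the children present, its label, the codes of these children, and a closing bracket.

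A *packet* consists of a full tree $T$ labeled by binary integers and a *unit* $\theta$, which is a power of two whose exponent is written in unary. It represents the element of $S(T)$ whose coordinates are these integers times $\theta$. A *stream* for $\mathbf v$ is a sequence of packets $\mathbf v_0,\mathbf v_1,\dots$ with

$$\|\mathbf v-(\mathbf v_0+\dots+\mathbf v_j)\|\le2^{-j},\qquad j\ge0.$$

It has *rate* $s$ if the length of $\mathbf v_j$ is $\lesssim2^{j/s}$. The format accommodates finite lists of wavelet coefficients, as in [6, 8], as well as piecewise polynomial data.

## 3. Linear operations on trees

All routines run on a deterministic multitape Turing machine with a finite alphabet. The flux, the basis, and the constants derived from them are built into the machine.

We write $\|P\|_Q$ for the $L_2(Q)$-norm. A polynomial on $Q$ is stored by its coordinates in the basis $2^{\lfloor\ell d/2\rfloor}(2^\ell x-k)^\mu$, where $\mu$ runs through the multi-indices. Rounding these coordinates to the unit $\theta$ changes the polynomial by $O(\theta)$ in $\|\cdot\|_Q$.

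Using a stack, one can form unions of trees and pass labels from parents to children, or back, in linear time. During a traversal, the level is available in unary. Multiplying an integer by $2^{\pm\nu}$ and rounding, with $\nu$ in unary, costs the length of the integer before and after. Applying a fixed matrix with algebraic entries and rounding costs a polynomial in the length. These costs are summed by the following observation. If at most $n$ integers $z$ satisfy $\sum|z|\lesssim2^bn$, with $b\ge1$, then for fixed $c\ge1$

$$\sum\log^c(2+|z|)\lesssim\sum\big(b^c+2^{-b}|z|\big)\lesssim b^cn.\tag{3.1}$$

Besides counting nodes, which takes linear time, choosing a unit costs a polynomial in $\log n+|\log\theta|$. We call this *overhead*.

### 3.1. Communication between neighbors

Stacks were used for traversing adaptive grids in [12]. We need the following version.

LEMMA 3.1. *Given a labeled tree $T$, one can write the tree of all neighbors of its nodes, each labeled with the labels of its neighbors in $T$, in time linear in the length of the input.*

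*Proof.* It suffices to send each label one cube forward in a fixed coordinate direction, creating the receiving cube if necessary. The opposite direction is handled by reading the code backwards, which reflects the tree. A bounded number of such shifts reaches all neighbors.

Bisect the coordinates one after another. This gives a binary tree of boxes whose depth first order agrees with ours. Let $B_0,B_1$ be the lower and upper halves of a box $B$. Call the bisection *transversal* if it is in the direction of the shift, and call $B$ *occupied* if it contains a cube of $T$.

Define a word $\operatorname{out}(B)$ as follows. If $B$ is not occupied, it is a blank. Otherwise it starts with a header, which contains the label if $B$ is a cube. The header is followed by $\operatorname{out}(B_1)$ if the bisection is transversal, and by $\operatorname{out}(B_0)\operatorname{out}(B_1)$ if it is not.

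Let $B^-$ be the box preceding $B$ in the direction of the shift, and put $\operatorname{in}(B):=\operatorname{out}(B^-)$, a blank if there is no such box. If $B^-$ is occupied, $\operatorname{in}(B)$ consists of its header followed by $\operatorname{in}(B_0)$ in the transversal case, and by $\operatorname{in}(B_0)\operatorname{in}(B_1)$ otherwise. In the transversal case we also have $\operatorname{in}(B_1)=\operatorname{out}(B_0)$.

A recursive visit of $B$ reads the part of $T$ in $B$, writes the output for $B$, pops $\operatorname{in}(B)$ from a first stack, and pushes $\operatorname{out}(B)$ on a second stack. After processing the headers, it visits $B_0$ and then $B_1$. In the transversal case, it marks the second stack before visiting $B_0$, and afterwards moves everything above the mark to the first stack. This puts the first symbol of $\operatorname{in}(B_1)$ on top, as required.

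Words belonging to the halves of an unoccupied box are known to be blank and are neither read nor written. The recursion stops when neither $B$ nor $B^-$ is occupied. There are $O(\#T)$ visits, and each symbol changes stacks at most once. ∎

### 3.2. Changes of representation

LEMMA 3.2. *Let the trees below have $O(n)$ nodes, let the input have norm $O(\eta)$, and let $\theta\ge2^{-b}\eta/\sqrt n$ with $b\ge1$. Each of the following tasks can be carried out with error $O(\theta\sqrt n)$ and with output in the unit $\theta$. The cost is $b^{O(1)}n$, plus the length of the input and overhead.*

* **PROLONG**: *write a packet on $T$ as a packet on a full tree $T'\supset T$.*
* **SYNTH**: *given $\mathbf w$ supported on $T$, find the polynomials $Jw$ on the leaves of $T^+$.*
* **ANALYZE**: *given $g$, a polynomial of degree at most $2D$ on each leaf of a full tree $U$, write $(\int g\cdot J\psi_\lambda)_\lambda$ as a packet on $U^+$.*

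*Proof.* First round the input to the unit $\theta$. By (3.1) and Lemma 3.1, the cost bound follows once the norms of the quantities computed at the nodes are shown to sum to $O(\sqrt n\,\eta+n\theta)$.

**PROLONG.** Split tails recursively, rounding at each node. By Lemma 2.1, the errors inherited from the ancestors form a geometric series, so each node has error $O(\theta)$. By the same lemma, the squared norms of the exact tails sum to $O(\eta^2)$.

**SYNTH.** Let $d_Q$ be the restriction to $Q$ of $J$ applied to the part of $w$ of level $\ell(Q)$. It is computed from the neighbors, and $\sum\|d_Q\|_Q^2\lesssim\eta^2$. Going down the tree, let $P_Q$ be $P_{\hat Q}|_Q+d_Q$, rounded. A rounding error $e_R$ made at $R\supset Q$ satisfies

$$\|e_R\|_Q\lesssim\theta\,(|Q|/|R|)^{1/2}.\tag{3.2}$$

So again each node has error $O(\theta)$.

To bound the sizes, put $|h|_Q:=|Q|^{-1/2}\int_Q|h|$. On polynomials, this is equivalent to $\|h\|_Q$. Moreover,

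$$|h|_Q=2^{-d/2}\sum_{\hat R=Q}|h|_R.\tag{3.3}$$

Apply (3.3) to $h=P_Q$, use the recursion, and sum over the interior nodes. Since $2^{-d/2}<1$, we obtain

$$\sum_Q|P_Q|_Q\lesssim\sum_{\text{leaves }Q}|P_Q|_Q+\sum_Q(|d_Q|_Q+\theta)\lesssim\sqrt n\,\eta+n\theta.$$

**ANALYZE.** Let $\Pi_Q$ be the $L_2(Q)$-projector onto polynomials of degree at most $2D$. We compute approximations $\pi_Q$ of $\Pi_Qg$ on $(U^+)^+$. At and below the leaves of $U$, we restrict and round as in **SYNTH**, so that $\pi_Q=g|_Q+O(\theta)$. At an interior node $Q$ of $U$, we project the polynomials of the children and round, with error $e_Q$.

Put $e=\sum_Qe_Q1_Q$. By (3.2), $\|e\|\lesssim\theta\sqrt n$, and at every node

$$\pi_Q=\Pi_Q(g+e)+O(\theta).$$

The sum of the $\|\pi_Q\|_Q$ is bounded by applying (3.3) to $g+e$.

At an interior node of $U^+$, integrating the neighboring $\pi_Q$ against $J\psi_\lambda$ gives $\int(g+e)\cdot J\psi_\lambda+O(\theta)$. The contribution of $e$ has $\ell_2$-norm $O(\|e\|)$, since $\Psi$ is a Riesz basis. At a leaf of $U^+$, all neighbors lie inside leaves of $U$. Their $\pi_Q$ therefore determine the tail within $O(\theta)$. ∎

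## 4. Nonlinear evaluation schemes

Fix rational numbers $0<s_1<s_2<s^*$, and define $\tau$ and $\tau^*$ by

$$1/\tau=s_2+1/2,\qquad1/\tau^*=s^*+1/2.$$

Then $\frac12\le\tau^*=\frac{2(d-1)}{d+2}<\tau<2$. In sections 4.1 and 4.2, $A$ denotes a single term $A_k$ of the flux.

### 4.1. A local measure of nonlinearity

Let $P$ be a vector valued polynomial of degree at most $D$, with mean $\bar P$ on $Q$. Put

$$o_Q(P):=\|P-\bar P\|_Q,\qquad\beta_Q(P):=\frac{o_Q(P)^3}{\|P\|_Q^2},\qquad\beta_Q(0):=0.$$

The function $\beta_Q$ vanishes on constants. Since $o_Q(P)\le\|P\|_Q$, it satisfies

$$|\beta_Q(P)-\beta_Q(P')|\le5\|P-P'\|_Q.\tag{4.1}$$

Let $I_Q$ be tensor product interpolation of degree $2D$ at points with fixed dyadic positions relative to $Q$.

LEMMA 4.1. $\|A(P)-I_QA(P)\|_Q\lesssim\beta_Q(P)$.

*Proof.* If $o_Q(P)/\|P\|_Q$ is below a small constant, then $|P-\bar P|\le|\bar P|/2$ on $Q$. The quadratic Taylor polynomial of $A$ at $\bar P$, composed with $P$, is reproduced by $I_Q$. By A1, the remainder is $\lesssim\sup_Q|P-\bar P|^3/|\bar P|^2$. Otherwise $\beta_Q(P)\sim\|P\|_Q$, and we use $|A(P)|\lesssim|P|$. ∎

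LEMMA 4.2. *For $\tau^*<t\le2$ and $l\ge0$, the descendants $R$ of $Q$ of level $\ell(Q)+l$ satisfy*

$$\sum_R\beta_R(P)^t\lesssim\gamma_t^{\,l}\,\beta_Q(P)^t,\qquad\gamma_t:=2^{d-1-t(1+d/2)}<1.$$

*Proof.* We may take $Q=[0,1]^d$ and $P\ne0$. Put $h=2^{-l}$ and $r_R=o_R(P)/\|P\|_R\le1$. Then $\beta_R(P)=o_R(P)\,r_R^2$ and $o_R(P)\lesssim h^{1+d/2}o_Q(P)$. So it suffices to show that

$$\sum_Rr_R^{2t}\lesssim h^{1-d}\,r_Q^{2t}.\tag{4.2}$$

If $r_Q$ is below a small constant, then $|P|\sim\|P\|_Q$ on $Q$ and $r_R\lesssim hr_Q$. Hence (4.2) follows from $2t>1$.

Suppose now that $r_Q\sim1$. By Poincaré's inequality and the equivalence of norms on polynomials, each $R$ has a component $P_k$ and a direction $i$ such that $h|\partial_iP_k|\gtrsim r_R|P_k|$ on a fixed fraction of $R$. A univariate polynomial $p\neq0$ with complex zeros $z_j$ satisfies $|p'/p|\le\sum_j|x-z_j|^{-1}$. Thus the set $\{|p'|>\lambda|p|\}$ has measure $\lesssim1/\lambda$. By Fubini's theorem, the same bound holds for $\{|\partial_iP_k|>\lambda|P_k|\}\subset Q$. It follows that

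$$\#\{R:r_R>r\}\lesssim h^{1-d}/r.$$

Integrating against $r^{2t-1}dr$ on $(0,1)$ gives (4.2), again because $2t>1$. ∎

The next lemma shows that this contraction survives perturbations at every node.

LEMMA 4.3. *Let $Z_Q$, $Q\in T$, be polynomials of degree at most $D$ on a tree $T$. Suppose that each $Z_Q$ is, in the norm $\|\cdot\|_Q$, within $a_Q$ of either $Z_{\hat Q}$ or a constant (of a constant, if $Q$ is the root). Then*

$$\sum_{Q\in T}\beta_Q(Z_Q)^\tau\lesssim\sum_{Q\in T}a_Q^\tau.$$

*Proof.* Fix $l$. Let $R$ be the ancestor $l$ levels above $Q$, and let $a'_Q$ be the sum of the $a$'s on the path from $R$ to $Q$. Then $Z_Q$ is within $a'_Q$ of $Z_R$ or of a constant. By (4.1),

$$\beta_Q(Z_Q)^\tau\le2\beta_Q(Z_R)^\tau+2(5a'_Q)^\tau.$$

If $\ell(Q)<l$, we use the path from the root, and the first term is absent. Now sum over $Q$. By Lemma 4.2, the first terms contribute at most $C\gamma_\tau^{\,l}\sum_R\beta_R(Z_R)^\tau$, which can be absorbed for $l$ large. The second terms contribute at most $C_l\sum a_Q^\tau$. ∎

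### 4.2. An evaluation scheme with few digits

Let $T_0\subset\dots\subset T_I$ be full trees, let $b$ be an integer exceeding a suitable constant, and let $m$, $M$, and the unit $\theta$ satisfy

$$\#T_i\le m\,2^{-(I-i)/s_1},\qquad M=m\,2^{b/s_2},\qquad\theta\sim2^{-b-I}M^{-1/2}.\tag{4.3}$$

Since $m\ge2^{I/s_1}$, any overhead polynomial in $I+b+\log m$ is bounded by $b^{O(1)}m$.

The *layer* $\delta_i$ is a polynomial of degree at most $D$ on each leaf of $T_i$. It is given in the unit $\theta$ and satisfies $\|\delta_i\|\lesssim2^{-i}$. Put $\xi_i=\delta_0+\dots+\delta_i$, $\xi_{-1}=0$, and $b_i=b+2(I-i)$.

PROPOSITION 4.4. *In $b^{O(1)}M$ steps one can compute a full tree with $O(M)$ nodes and a function $g$, polynomial of degree at most $2D$ on its leaves, such that*

$$\|A(\xi_I)-A(\xi_{I-1})-g\|\lesssim2^{-b-I}.$$

We first merge the layers, from coarse to fine, into one labeled tree. By (3.1), layer $i$ has length $\lesssim b_i\,m2^{-(I-i)/s_1}$, so this takes $O(bm)$ steps.

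We then traverse $T_I$, carrying the index $i$ of the next layer and a *state* $Z$ that approximates $\xi_{i-1}$ on the current cube. The state is either *explicit*, that is, a polynomial in the unit $\theta$, or *frozen*, that is, a constant vector $2^\nu z$ whose mantissa $z$ has $b_i$ digits and $|z|\sim1$. We start at the root with $i=0$ and the explicit state $0$.

**EV** $[b,\delta_0,\dots,\delta_I]\to g$. *On each cube $Q$ visited, do the following.*

*Step 1.* Restrict an explicit state to $Q$ and round it. Keep a frozen state, unless $\|Z\|_Q<\theta$, in which case replace it by the explicit state $0$.

*Step 2.* If $Z$ is explicit and nonzero, and $o_Q(Z)\le2^{-b_i}\|Z\|_Q$, freeze it: replace it by its mean, rounded to a mantissa of $b_i$ digits.

*Step 3.* If $Q$ is not a leaf of $T_i$, visit its children, each with the present state and index. Otherwise call $\delta_i$ *negligible* if $Z$ is frozen and $\|\delta_i\|_Q\le2^{-b_i}\|Z\|_Q$. If $Z$ is frozen and $\delta_i$ is not negligible, round $Z$ to an explicit state. Then:

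* If $i<I$, add $\delta_i$ to $Z$, unless it is negligible, in which case only shorten the mantissa to $b_{i+1}$ digits. Increase $i$ and go to Step 2.
* If $i=I$, go to Step 4.

*Step 4.* If $\delta_I$ is negligible, output $DA(Z)\delta_I$ on $Q$, with $DA(Z)$ computed within $O(2^{-b})$. Otherwise subdivide $Q$ recursively until every resulting cube $R$ satisfies

$$\beta_R(Z)\le\theta,\qquad\beta_R(Z+\delta_I)\le\theta,$$

and output $I_R[A(Z+\delta_I)-A(Z)]$ on $R$, computed within $O(\theta)$. Round the output to the unit $\theta$.

*Proof of Proposition 4.4.* We estimate in turn the size of the output, the error, and the cost.

*Size.* Let $Z_Q$ be the last state at $Q$. Put

$$a_Q:=C\sum_{i:\,Q\in T_i}\theta+\sum_{i:\,Q\text{ a leaf of }T_i}\|\delta_i\|_Q.$$

Every state at $Q$ is within $a_Q$ of $Z_{\hat Q}$ or of a constant, because freezing produces a constant and all other changes are roundings or additions of layers.

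By Hölder's inequality, the numbers $\|\delta_i\|_Q$ on the leaves of $T_i$ have $\ell_\tau$-quasi-norm at most

$$(\#T_i)^{s_2}\|\delta_i\|\lesssim m^{s_2}2^{-I}\,2^{-(I-i)(s_2/s_1-1)}.$$

These bounds are geometric in $I-i$, and $m^{s_2}2^{-I}\sim\theta M^{1/\tau}$. The terms $\theta$ are summed in the same way. Hence $\sum(a_Q/\theta)^\tau\lesssim M$. Put $y_Q:=\beta_{\hat Q}(Z_{\hat Q})+a_Q$, omitting the first term at the root. Lemma 4.3 gives

$$\sum_{Q\in T_I}(y_Q/\theta)^\tau\lesssim M.\tag{4.4}$$

By (4.1) and Lemma 4.2, every state at $Q$ has $\beta_Q(Z)\lesssim y_Q$. In Step 4, the same holds for $Z+\delta_I$. Fix $t\in(\tau^*,\tau)$. By Lemma 4.2, Step 4 produces $\lesssim(y_Q/\theta)^t$ cubes, at most $O(\log(2+y_Q/\theta))$ levels below $Q$. By (4.4), their total number is $O(M)$.

*Error.* Fix a point $x$ and follow the path of cubes that contain it. Let $\zeta_i(x)$ be the value of the state just after layer $i$ has been processed, with $\zeta_{-1}=0$. Two kinds of error occur while the index equals $i$.

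The first kind consists of roundings to the unit $\theta$ and replacements by zero. On a cube $Q$, these have pointwise size $O(\theta|Q|^{-1/2})$. Their sum is therefore $\lesssim\varepsilon_i(x):=\theta|K|^{-1/2}$, where $K$ is the leaf of $T_i$ containing $x$. Note that $\|\varepsilon_i\|\le\theta\sqrt{\#T_i}$.

The second kind consists of freezing, neglecting $\delta_i$, and shortening the mantissa. Each of these causes an error $\lesssim2^{-b_i}|Z(x)|$, since $|Z|$ is then essentially constant on the cube. Each occurs at most once for a given $i$, because a state replaced by zero stays zero until the next layer is added. Thus

$$|\zeta_i-\zeta_{i-1}-\delta_i|\lesssim2^{-b_i}|\zeta_{i-1}|+\varepsilon_i.$$

The same bound with $i=I$ holds for $|\zeta-\zeta_{I-1}|$, where $\zeta$ is the state that reaches Step 4. We have $\sum_i2^{-b_i}\lesssim2^{-b}$ and $|\xi_{i-1}|\le|\xi_{I-1}|+\sum_{k\ge i}|\delta_k|$. The discrete Gronwall inequality therefore yields

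$$|\zeta-\xi_{I-1}|\lesssim2^{-b}|\xi_{I-1}|+E,\qquad E:=\sum_{i\le I}\Big(2^{-b_i}\sum_{k\ge i}|\delta_k|+\varepsilon_i\Big).\tag{4.5}$$

The function $E$ absorbs all cancellation between layers. It satisfies

$$\|E\|\lesssim\sum_{i\le I}2^{-b-2(I-i)-i}+\theta\sqrt m\lesssim2^{-b-I}.$$

Put $H(\xi,\delta)=A(\xi+\delta)-A(\xi)$. If $|\xi'-\xi|\le\sigma|\xi|$ with $\sigma\le1/4$, then

$$|H(\xi',\delta)-H(\xi,\delta)|\lesssim\sigma|\delta|.\tag{4.6}$$

Indeed, for $|\xi|\le4|\delta|$ this follows from the Lipschitz bound. For $|\xi|>4|\delta|$, the left side is a mixed second difference over a parallelogram on which $|D^2A|\lesssim1/|\xi|$.

By (4.5), (4.6), and the Lipschitz bound,

$$|H(\zeta,\delta_I)-H(\xi_{I-1},\delta_I)|\lesssim2^{-b}|\delta_I|+E.$$

Where $\delta_I$ is negligible, linearizing adds a pointwise error $O(2^{-b}|\delta_I|)$. Interpolation and rounding add an $L_2$-error $O(\theta)$ per output cube, by Lemma 4.1. The total is $\lesssim2^{-b-I}+\theta\sqrt M\lesssim2^{-b-I}$.

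*Cost.* An explicit state that survives Step 2 satisfies $\|Z\|_Q\le2^{3b_i}\beta_Q(Z)$. A frozen state that is made explicit in Step 3 satisfies $\|Z\|_Q\lesssim2^{b_i}\|\delta_i\|_Q$. So all integers handled at $Q$ with index $i$ have

$$O\big(b_i+\log(2+y_Q/\theta)\big)\tag{4.7}$$

digits.

Exponents are never written in binary. Let $2^{\nu_Q}=\theta2^{\lfloor\ell(Q)d/2\rfloor}$. We keep $\nu_Q$, $\nu$, and $\nu-\nu_Q$ as signed unary counters on three tapes, with $\nu=\nu_Q$ for an explicit state. Step 1 changes them by $O(1)$. Freezing and unfreezing change them by at most the order (4.7). All changes are recorded on the stack and undone on return.

The comparisons in Steps 1 and 3 need only a number of counter cells of the order (4.7). By A2, the same is true of the evaluations of $A$ in Step 4. There, $DA(2^\nu z)=DA^{(\nu)}(z)$ is obtained from difference quotients with step $2^{-b}$.

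The work of Steps 1–3 at $Q$ with index $i$ is thus polynomial in (4.7), and so it is

$$\lesssim b_i^{O(1)}+2^{-(I-i)}(y_Q/\theta)^\tau.$$

Only cubes of $T_i$ occur with index $i$. By (4.3) and (4.4), the sum is at most $b^{O(1)}M$. In Step 4, each of the $O((y_Q/\theta)^t)$ cubes costs a polynomial in (4.7) with $i=I$. Since $t<\tau$, this is at most $b^{O(1)}(y_Q/\theta)^\tau$ for each leaf $Q$, and (4.4) completes the proof. ∎

### 4.3. Consequences

To add up layers for a target accuracy $2^{-j}$, we use the precisions

$$b(i,j):=b_*+j-i+\lceil2\log_2(j-i+1)\rceil,\qquad0\le i\le j,$$

where $b_*$ is a large constant. For $s<s_1$ and some $\kappa=\kappa(s)>0$, they satisfy

$$\sum_{i\le j}2^{-b(i,j)-i}\lesssim2^{-b_*-j},\qquad2^{i/s}\,2^{b(i,j)/s_1}\lesssim2^{j/s}\,2^{-\kappa(j-i)}.\tag{4.8}$$

The first constant is independent of $b_*$.

Let $\mathcal P^s_D$ be the class of vector valued $L_2$-functions that can be approximated within $O(N^{-s})$ by functions that are polynomials of degree at most $D$ on the leaves of a full tree with at most $N$ nodes.

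THEOREM 4.5. *If $A$ satisfies A1 and A2 and $s<s^*$, then $\xi\in\mathcal P^s_D$ implies $A(\xi)\in\mathcal P^s_{2D}$. For $s>s^*$ and $D\ge1$, this fails for $A(\xi)=|\xi|$, whatever degree is allowed in the conclusion.*

*Proof.* It suffices to treat one term of $A$. Choose $s_1>s$. Write $\xi=\sum\delta_i$ with $\|\delta_i\|\lesssim2^{-i}$, on nested full trees of size $\lesssim2^{i/s}$. For each $I\le j$, round the layers and apply Proposition 4.4 with $m\sim2^{I/s}$ and $b=b(I,j)$. By (4.8), the sum of the outputs approximates $A(\xi)$ within $O(2^{-j})$ on a tree of size $O(2^{j/s})$.

For the second claim, take $\xi(x)=x_1-1/3$. A dyadic cube of side $h$ that meets the hyperplane $x_1=1/3$ is cut by it in the ratio $1:2$ or $2:1$. So the squared error of approximating $|\xi|$ there by polynomials of fixed degree is $\gtrsim h^{d+2}$. The leaves that meet the hyperplane satisfy $\sum h^{d-1}=1$. If there are at most $N$ of them, Hölder's inequality gives $\sum h^{d+2}\ge N^{-3/(d-1)}=N^{-2s^*}$. ∎

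We now return to the full flux and to wavelet coordinates.

PROPOSITION 4.6. *Let $\mathbf w_0,\dots,\mathbf w_I$ be packets supported on nested nonempty trees $\Lambda_i$, with $\|\mathbf w_i\|\lesssim2^{-i}$. Let $\mathbf u_i$ be their partial sums, $\mathbf u_{-1}=\mathbf 0$, and put $m\sim\max_i2^{(I-i)/s_1}\#\Lambda_i$. There is a routine* **SECANT** $[b,\mathbf w_0,\dots,\mathbf w_I]$ *that computes a packet within $O(2^{-b-I})$ of $\mathbf F(\mathbf u_I)-\mathbf F(\mathbf u_{I-1})$. Its cost is $O(m2^{b/s_1})$ plus the length of the input, and its output has length $O(m2^{b/s_1})$.*

*Proof.* Take $T_i=\Lambda_i^+$ and the unit (4.3). Apply **SYNTH** to $\mathbf w_i$, using Lemma 3.2 with $n=m2^{-(I-i)/s_1}$ and $O(b_i)$ digits. The errors sum to $O(\theta\sqrt m)$, and the costs to $b^{O(1)}m$.

For each term $A_k$, multiply the layers by $B_k$, apply **EV**, and then apply **ANALYZE**. Use **PROLONG** to add the results on a common tree. The error is $O(2^{-b-I})$, and the cost is $b^{O(1)}M\lesssim m2^{b/s_1}$. ∎

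## 5. Tree coarsening

The greedy algorithms of [3] repeatedly select a largest local error, which we cannot afford on tapes. We replace this selection by a credit counter. Let the nodes of a tree carry integer weights $\omega_Q\ge0$, and write $\omega(S)$ for the total weight of a set $S$.

**THIN** $[S,\mu]\to S'$, where $\mu\ge1$ is a power of two. *Put $w_Q=\lfloor\omega_Q/\mu\rfloor$. Run through $S$ in depth first order, starting with the credit $c=0$. At $Q$, add $2$ to $c$, mark $Q$ if $c\ge w_Q$, and replace $c$ by $\max(c-w_Q,0)$. Do the same in the reverse order, starting again from $c=0$. Let $S'$ be the smallest tree containing the nodes that were marked in neither pass.*

LEMMA 5.1. **THIN** *runs in time linear in the length of its input. For every tree $T$,*

$$\omega(S\setminus S')\le5\mu\,\#S,\qquad\#S'\le\#T+\omega(S\setminus T)/\mu.$$

*Proof.* Keep $c$ in unary, and subtract by counting $w_Q$ down in binary. This costs the length of $w_Q$ plus the credit spent, and the total credit is $2\#S$ per pass.

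The $w_Q$ of the marked nodes sum to at most $4\#S$, and $\omega_Q<\mu(w_Q+1)$. This gives the first inequality.

Let $S_R$ consist of $R$ and its descendants in $S$, and suppose that $\omega(S_R)\le\mu\#S_R$. The set $S_R$ is an interval of the depth first order. So for each $Q\in S_R$, one of the two passes has visited at least half of $S_R$ when it tests $Q$. Its credit is then at least

$$\#S_R-\sum_{Q'\in S_R\setminus\{Q\}}w_{Q'}\ge w_Q.$$

Hence all of $S_R$ is marked, and $R\notin S'$.

Consequently, every $R\in S'$ satisfies $\#S_R<\omega(S_R)/\mu$. Sum this over the maximal cubes $R$ of $S'\setminus T$. The corresponding sets $S_R$ are disjoint, avoid $T$, and cover $S'\setminus T$. ∎

**PRUNE** $[S_0,E]\to S$. *Start with $\mu=1$ and $t=0$. While $S_t\neq\emptyset$, apply* **THIN** $[S_t,\mu]$. *If the result has at most $\#S_t/2$ nodes, call it $S_{t+1}$ and increase $t$; otherwise double $\mu$. Output the last $S_t$ with $\omega(S_0\setminus S_t)\le250E$.*

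PROPOSITION 5.2. *Let $n=\#S_0$, $\omega(S_0)\lesssim n$, and $n\le E\lesssim n$. Then* **PRUNE** *takes $O(n)$ steps. Its output satisfies $\#S\le8\#T$ for every tree $T$ with $\omega(S_0\setminus T)\le E$.*

*Proof.* Put $n_t=\#S_t\le2^{-t}n$. If a trial with $\mu$ fails to halve $S_t$, Lemma 5.1 with the empty tree gives $\mu\lesssim n/n_t$. So there are $O(\log(2n/n_t))$ trials on $S_t$. By (3.1), each costs $O(n_t\log(2n/n_t))$. The total is $O(n)$.

Let $\mu_t$ be the value that produces $S_{t+1}$, and let $t_*$ be the first index with $n_t\le8\#T$. Call $t$ *new* if $\mu$ was doubled on $S_t$. If $t$ is not new, then either $t=0$ and $\mu_tn_t=n$, or $\mu_tn_t\le\mu_{t-1}n_{t-1}/2$. Therefore

$$\omega(S_0\setminus S_{t_*})\le5\sum_{t<t_*}\mu_tn_t\le10\Big(n+\sum_{t<t_*,\ t\text{ new}}\mu_tn_t\Big).$$

For a new $t<t_*$, the trial with $\mu_t/2$ failed. Apply Lemma 5.1 to that trial and the tree $T\cup S_{t+3}$, where the sequence $S_t$ is continued by empty trees. This tree has at most $n_t/4$ nodes, and we obtain

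$$\mu_tn_t\le8\,\omega\big((S_t\setminus S_{t+3})\setminus T\big).$$

Each cube belongs to at most three of the sets $S_t\setminus S_{t+3}$. So $\omega(S_0\setminus S_{t_*})\le10(n+24E)\le250E$, and the output is contained in $S_{t_*}$. ∎

## 6. The adaptive scheme and its complexity

Let $\mathbf f_0,\mathbf f_1,\dots$ be a stream for $\mathbf f$. The scheme produces packets $\mathbf w_j$ supported on nested trees $\Lambda_j$. Their partial sums $\mathbf u_j$ are never formed.

### 6.1. Residual evaluation

LEMMA 6.1. *Fix $\sigma>0$. Suppose that $\|\mathbf u-\mathbf u_i\|\le4\cdot2^{-i}$ for $i\le j+1$. There is a routine* **RES** $[\mathbf w_0,\dots,\mathbf w_{j+1}]$ *that computes a finitely supported packet $\mathbf r$ with*

$$\|\mathbf F(\mathbf u_{j+1})-\mathbf f-\mathbf r\|\le\sigma2^{-j}.$$

*If, for some $s<s_1$, the sizes $\#\Lambda_i$ and the lengths of $\mathbf w_i$ and $\mathbf f_i$ are $\lesssim2^{i/s}$, then its cost is $\lesssim2^{j/s}$.*

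*Proof.* Let $j'=j+c$, where $c\ge1$ and $2^{-c}\le\sigma/3$. For $i\le j+1$, put $\mathbf y_i=\mathbf{SECANT}\,[b(i,j'),\mathbf w_0,\dots,\mathbf w_i]$. For larger $i$, put $\mathbf y_i=\mathbf0$ and $\mathbf u_i=\mathbf u_{j+1}$. Starting from $\mathbf x_{-1}=\mathbf 0$, compute

$$\mathbf x_i\approx\mathbf x_{i-1}+\mathbf y_i-\mathbf f_i,\qquad i=0,\dots,j'.$$

Here the three terms are prolonged to the union $V_i$ of their trees, in a unit $\sim2^{-b(i,j')-i}/\sqrt{\#V_i}$. By (4.8), for $b_*$ large enough,

$$\Big\|\mathbf x_i-\mathbf F(\mathbf u_i)+\sum_{k\le i}\mathbf f_k\Big\|\le\frac\sigma3\,2^{-j},\qquad i\le j'.$$

Since $\mathbf F(\mathbf u)=\mathbf f$, it follows that $\|\mathbf x_i\|\lesssim2^{-i}$. Because of this cancellation, Lemma 3.2 applies in step $i$ with $O(b(i,j'))$ digits.

By Lemma 2.1, prolonging $\mathbf x_{j'}$ by a fixed number of levels and dropping the tails costs an error of at most $\sigma2^{-j}/3$. This gives $\mathbf r$.

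In the $i$th call of **SECANT** we have $m\lesssim2^{i/s}$. By Proposition 4.6 and (4.8), both the cost of that call and $\#V_i$ are $\lesssim2^{j'/s}2^{-\kappa(j'-i)}$. The prolongations multiply this by $(j'-i+1)^{O(1)}$. The sum over $i$, including overhead, is $\lesssim2^{j/s}$. ∎

### 6.2. The solver

Choose $\sigma$ and $K$ such that $(\alpha+1)\sigma/(1-\rho)\le2^{-8}$ and $\rho^K\le2^{-8}$. Let $n_\Psi$ bound the number of wavelets attached to a cube. To *quantize* a vector on a tree with $n$ nodes *at tolerance* $\eta$ means to round it to the unit $\theta$ with $\eta/2<\theta\sqrt{n_\Psi n}\le\eta$. The error is at most $\eta$.

**SOLVE** $[\mathbf f_0,\mathbf f_1,\dots]\to(\mathbf w_0,\mathbf w_1,\dots)$. *Output $\mathbf w_0=\mathbf0$, and let $\Lambda_0$ consist of the root. For $j=0,1,\dots$, put $\eta=2^{-j-7}$ and do the following.*

(i) Set $\mathbf z=\mathbf0$ on $\Lambda_j$. Repeat $K$ times: replace $\mathbf z$ by $\mathbf z-\alpha\,\mathbf{RES}\,[\mathbf w_0,\dots,\mathbf w_j,\mathbf z]$ on the union of the two trees, quantized at tolerance $\sigma2^{-j}$.

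(ii) Quantize $\mathbf z$ on its tree $S_0$ at tolerance $\eta$, with unit $\theta$. Put $\omega_Q=0$ for $Q\in\Lambda_j$. For the other cubes, put $\omega_Q=\theta^{-2}\sum z_\lambda^2$, the sum being over the wavelets attached to $Q$. Compute $S=\mathbf{PRUNE}\,[S_0,\lceil9\eta^2/\theta^2\rceil]$.

(iii) Put $\Lambda_{j+1}=\Lambda_j\cup S$. Output $\mathbf w_{j+1}:=\mathbf z|_{\Lambda_{j+1}}$, quantized at tolerance $\eta$.

THEOREM 6.2. *Assume A1–A3, let $\Psi$ be of finite type, and let $\|\mathbf u\|\le1$. Given any stream for $\mathbf f$,* **SOLVE** *writes a stream of finitely supported packets for $\mathbf u$, with*

$$\#\Lambda_j\le1+8\sum_{i<j}N_{\mathbf u}(2^{-i-7}).\tag{6.1}$$

*If $\mathbf u\in\mathcal K^s_\Gamma$ for some $s<s_1$ and the input has rate $s$, then $\mathbf w_j$ is completed after at most $C2^{j/s}$ steps. Here $C$ depends only on the machine, on $s$ and $\Gamma$, and on the constant in the rate of the input.*

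*Proof.* Suppose that $\|\mathbf u-\mathbf u_i\|\le2^{-i}$ for $i\le j$. By (2.2) and Lemma 6.1, after $k$ repetitions in step (i) we have

$$\|\mathbf u-\mathbf u_j-\mathbf z\|\le(\rho^k+2^{-8})\,2^{-j}.$$

So Lemma 6.1 remains applicable. The error is at most $\eta$ after step (i), and at most $2\eta$ after the quantization in step (ii).

Let $T$ be a smallest tree with $\|\mathbf u-\mathbf u|_T\|\le\eta$. Since $\mathbf u_j$ is supported on $\Lambda_j$, the part of $\mathbf z$ outside $\Lambda_j\cup T$ has norm at most $3\eta$. Thus $\omega(S_0\setminus T)\le E:=\lceil9\eta^2/\theta^2\rceil$. The other hypotheses of Proposition 5.2 follow from $\|\mathbf z\|\lesssim\eta$ and the choice of $\theta$. Hence $\#S\le8N_{\mathbf u}(\eta)$, which gives (6.1).

The part of $\mathbf z$ discarded in step (iii) has norm at most $\theta\sqrt{250E}\le50\eta$. Therefore

$$\|\mathbf u-\mathbf u_{j+1}\|\le(2+50+1)\eta\le2^{-j-1}.$$

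Now let $\mathbf u\in\mathcal K^s_\Gamma$. By (6.1), $\#\Lambda_j\lesssim2^{j/s}$. By (3.1), $\mathbf w_j$ has length $O(\#\Lambda_j+j)$. These bounds do not depend on the size of the intermediate vectors $\mathbf z$, so constants do not accumulate from one stage to the next. Since $K$ is fixed, Lemma 6.1 bounds the cost of step (i), and the length of $\mathbf z$, by $C2^{j/s}$. Steps (ii) and (iii) obey the same bound, by (3.1) and Proposition 5.2. Summing over the stages completes the proof. ∎

## 7. Optimality and complements

THEOREM 7.1. *Assume A1–A3, let $\Psi$ be of finite type, and let $0<s<s^*$ and $\Gamma>0$.*

(i) *For each $\mathbf u\in\mathcal K^s_\Gamma$, the right-hand side $\mathbf F(\mathbf u)$ has a stream of rate $s$, with a constant independent of $\mathbf u$.*

(ii) *Fix any rule for interpreting words over a finite alphabet as elements of $\ell_2$. For every small $\epsilon$, some $\mathbf u\in\mathcal K^s_\Gamma$ is not approximated within $\epsilon$ by any word shorter than $c\,\epsilon^{-1/s}$.*

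*Consequently, both the $\epsilon$-entropy of $\mathcal K^s_\Gamma$ and the worst case number of steps needed to solve (2.1) on this class, from streams as in (i), are of the exact order $\epsilon^{-1/s}$.*

*Proof.* (i) Choose $s_1>s$. Taking unions of best trees and quantizing, we write $\mathbf u=\sum\mathbf w_i$ with $\|\mathbf w_i\|\lesssim2^{-i}$ and $\#\Lambda_i\lesssim2^{i/s}$. By Proposition 4.6 and (4.8), for each $j$ there are a full tree $V_j$ with $\#V_j\lesssim2^{j/s}$ and $\mathbf x_j\in S(V_j)$ with $\|\mathbf F(\mathbf u)-\mathbf x_j\|\le2^{-j-1}$. We may take the $V_j$ nested.

Let $\mathbf f_j$ be $\mathbf x_j-\sum_{i<j}\mathbf f_i$, rounded on $V_j$ with error at most $2^{-j-1}$. Its norm is $O(2^{-j})$, so by (3.1) its length is $O(2^{j/s})$.

(ii) The number of wavelets of level at most $\ell$ is $\sim2^{\ell d}$ for large $\ell$. For the lower bound, consider the piecewise constants of level $\ell$ on a fixed cube in $\Omega$. As functionals they span a space of dimension $\gtrsim2^{\ell d}$. By Lemma 2.1, each of them is determined by its coefficients up to level $\ell+O(1)$.

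Let $n$ be the number of wavelets of level at most $\ell$. The sequences with entries $\pm c\,n^{-s-1/2}$ at these indices and zero elsewhere belong to $\mathcal K^s_\Gamma$ for small $c$. By the Gilbert–Varshamov bound, $2^{c'n}$ of them have mutual distances $\gtrsim n^{-s}$. Choose $\ell$ as large as possible such that this separation exceeds $2\epsilon$. Then $n\sim\epsilon^{-1/s}$, and these sequences require distinct words.

A machine writes at most one output symbol per step. The matching upper bounds follow from (i) and Theorem 6.2. ∎

The tree restriction is essential here. A ball of the unconstrained $N$-term class contains a fixed multiple of every unit vector, so for small $\epsilon$ it admits no bound on the number of bits at all.

COROLLARY 7.2. *Under the hypotheses of Theorem 6.2, let the bound $\mathsf T\sim\epsilon^{-1/s}$ on the number of steps be given. A random access machine with words of $\Theta(\log\mathsf T)$ bits, and with input and output packed into words, reaches accuracy $\epsilon$ in $O(\epsilon^{-1/s}/\log(1/\epsilon))$ operations. This order is optimal on $\mathcal K^s_\Gamma$.*

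*Proof.* We use the simulation of [13]. Cut the tapes into blocks of $l=\lfloor c\log\mathsf T\rfloor$ cells. The next $l$ steps depend only on the internal state, the head positions within their blocks, and three blocks around each head. For small $c$, their effect can be tabulated in $O(\sqrt{\mathsf T})$ operations. Each table lookup then advances the computation by $l$ steps. Optimality follows from Theorem 7.1(ii). ∎

The superlinear terms considered in [8], such as $u^3$ for $d\le3$, can be included as well.

PROPOSITION 7.3. *Let $G$ be a nondecreasing polynomial of degree $p$ with rational coefficients, $G(0)=0$, and $p(d-2)<d+2$. Theorems 6.2 and 7.1 and Corollary 7.2 remain valid when $\int G(u)z$ is added to the left side of (2.1), provided that tails are defined with the degree $\max(2,p)D$.*

*Proof.* The operator is strongly monotone and Lipschitz on bounded sets. All iterates stay in a fixed ball, on which (2.2) is a contraction for small $\alpha$. So only Proposition 4.6 needs to be extended. With $v=u_{I-1}$ and $w=2^Iw_I$,

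$$2^I\big(G(u_I)-G(u_{I-1})\big)=\sum_{k\ge1}2^{-I(k-1)}\,G^{(k)}(v)\,w^k/k!.$$

On bounded sets, the right side is Lipschitz in $(v,w)$ as a map from $L_{p+1}\times L_{p+1}$ to $L_{(p+1)/p}\subset\mathcal H'$. The part of level $\ell$ of a bounded expansion has $L_{p+1}$-norm $\lesssim2^{-\kappa\ell}$, where $\kappa=1-d/2+d/(p+1)>0$.

At the expense of an error $O(2^{-b})$, we may therefore drop all levels beyond $Cb$, drop the $w_i$ with $i>b$ from $v$, and, if $I>b$, drop the terms with $k\ge2$. What remains lives on a tree with $O(m)$ nodes and depth $O(b)$, on which all the norms involved agree up to factors $2^{O(b)}$. It is computed by **SYNTH**, multiplication of polynomials, and **ANALYZE**, all with $O(b)$ digits, in $b^{O(1)}m$ steps. ∎

The results are asymptotic, and we have not estimated the constants. The sharpness of $s^*$ in Theorem 4.5 concerns the approximation of the flux. It leaves open whether a scheme that never approximates the flux could reach the entropy bound for $s\ge s^*$.

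## References

[1] A. Barinka, W. Dahmen, and R. Schneider, *Fast computation of adaptive wavelet expansions*, Numer. Math., 105 (2007), pp. 549–589.

[2] D. Bauer, N. Kohl, S. F. McCormick, and R. Tamstorf, *Multigrid with linear storage complexity*, arXiv:2511.19036, 2025.

[3] P. Binev and R. DeVore, *Fast computation in adaptive tree approximation*, Numer. Math., 97 (2004), pp. 193–217.

[4] G. Bourdaud and Y. Meyer, *Fonctions qui opèrent sur les espaces de Sobolev*, J. Funct. Anal., 97 (1991), pp. 351–360.

[5] M. Brunner, G. Gantner, C. Lietz, and D. Praetorius, *Quasi-optimal complexity of iterative Galerkin methods driven by an elliptic reconstruction error estimator*, arXiv:2605.20057, 2026.

[6] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, *Tree approximation and optimal encoding*, Appl. Comput. Harmon. Anal., 11 (2001), pp. 192–226.

[7] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet methods for elliptic operator equations: Convergence rates*, Math. Comp., 70 (2001), pp. 27–75.

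[8] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet schemes for nonlinear variational problems*, SIAM J. Numer. Anal., 41 (2003), pp. 1785–1823.

[9] W. Dahmen, A. Kunoth, and K. Urban, *Biorthogonal spline wavelets on the interval: Stability and moment conditions*, Appl. Comput. Harmon. Anal., 6 (1999), pp. 132–196.

[10] W. Dahmen and R. Schneider, *Composite wavelet bases for operator equations*, Math. Comp., 68 (1999), pp. 1533–1567.

[11] G. Gantner, A. Haberl, D. Praetorius, and S. Schimanko, *Rate optimality of adaptive finite element methods with respect to overall computational costs*, Math. Comp., 90 (2021), pp. 2011–2040.

[12] F. Günther, M. Mehl, M. Pögl, and C. Zenger, *A cache-aware algorithm for PDEs on hierarchical data structures based on space-filling curves*, SIAM J. Sci. Comput., 28 (2006), pp. 1634–1650.

[13] J. Hopcroft, W. Paul, and L. Valiant, *On time versus space and related problems*, in Proc. 16th Annual Symposium on Foundations of Computer Science, IEEE, 1975, pp. 57–64.

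[14] P. Oswald, *On the boundedness of the mapping $f\to|f|$ in Besov spaces*, Comment. Math. Univ. Carolin., 33 (1992), pp. 57–66.

[15] V. Pan and J. Reif, *On the bit-complexity of discrete solutions of PDEs: Compact multigrid*, in Automata, Languages and Programming, Lecture Notes in Comput. Sci. 443, Springer, 1990, pp. 612–625.

[16] N. Rekatsinas and R. Stevenson, *An optimal adaptive wavelet method for first order system least squares*, arXiv:1711.06099, 2017.

[17] R. Stevenson, *Adaptive wavelet methods for linear and nonlinear least-squares problems*, Found. Comput. Math., 14 (2014), pp. 237–283.

[18] *Rate-optimal higher-order adaptive FEM for strongly monotone nonlinear PDEs*, preprint, arXiv:2612.36919, 2026.
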